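# A Sharp Logarithmic Law for Local Synchronization of Stiff Van der Pol Oscillators with Small-Talk

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how rarely Van der Pol oscillators with a large damping parameter $\kappa$ may communicate if regular updates with interval $\Delta T$ are interleaved with $\mu-1$ small-talk updates. For oscillators that are identical up to small perturbations, the largest interval below which local synchronization always holds is $\gamma_\mu/(2\log_2\kappa+O(1))$, uniformly in $\mu$, where $\gamma_\mu<1$ is an explicit eigenvalue. The existing analysis of the scheme reaches only $O(1/\kappa)$. The limit is set by resonances with the oscillation period, which no rate of small-talk removes. The same threshold governs strongly heterogeneous oscillators if they form groups with equal mean damping and small-talk within the groups is fast enough. An example shows that adding small-talk can make a synchronized network of identical oscillators unstable.

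## I. INTRODUCTION

Many oscillators in biology and electronics alternate between long slow phases and short fast jumps. The standard model is the Van der Pol oscillator with large damping parameter $\kappa$, a Liénard system whose period is of order $\kappa$ and whose jumps take place on the time scale $1/\kappa$. Heterogeneous oscillators can be practically synchronized by strong continuous coupling [2], [3], and also by sufficiently frequent averaging at discrete times [4], [5]. Voland, Schmidtke, Liu and Stursberg [1] added *small-talk*, that is, more frequent updates within a subnetwork. They name multiple intrinsic time scales as a motivation, and ask how the largest permissible values of the two update intervals depend on each other.

These works give sufficient conditions only. The estimate in [1] cannot certify regular intervals beyond $O(1/\kappa)$, so it requires the regular updates to resolve the jumps. Related studies of relaxation oscillators treat continuous coupling [6]–[8], and [9] treats weak state-triggered pulses between limit-cycle oscillators. It is also known that synchronization can depend non-monotonically on the rate at which coupling is switched [10], [11], and that coupling can be harmful in parts of the state space [12]. None of these results appears to determine the necessary update rate as a function of the stiffness.

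This paper determines that rate, for a fixed network, large $\kappa$, regular intervals $\Delta T\le1$, and initial states near the synchronized orbit.

- For nearly identical oscillators, all intervals up to $\gamma_\mu/(2\log_2\kappa+O(1))$ synchronize. This is sharp for every rate of small-talk (Theorem 1).
- Beyond this value the outcome depends on resonances. Without small-talk, they are classified up to the same $O(1)$ term (Theorem 2).
- For damping parameters that differ by order $\kappa$, a small error bound $r$ requires $\Omega(\kappa^2/r)$ regular updates per unit time if there is no small-talk. Sufficiently fast small-talk in groups of equal mean damping lowers this to $O(\log\kappa)$, independently of $r$ (Theorem 3).

The proof balances two effects. A slow branch contracts time lags between oscillators by $2^{-\gamma_\mu/\Delta T}$. One update during a jump amplifies them by order $\kappa^2$, and no sequence of updates does worse. The phase response of relaxation oscillators [7] suggests both factors for a weak isolated pulse. Here they are proved for updates of fixed strength, uniformly in the rate of small-talk.

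Section II states the problem, Sec. III derives the results, and Sec. IV applies them to the network of [1]. Section V concludes. Three proofs are deferred to the Appendix.

## II. STIFF OSCILLATOR NETWORKS WITH TWO UPDATE RATES

As in [1], oscillator $i\in\{1,\dots,N\}$ obeys
$$\dot\omega_i=-\omega_i+\xi_i,\qquad \dot\xi_i=(1-f_i(\omega_i))(\xi_i-\omega_i)-g_i(\omega_i).\tag{1}$$
Let $\mu\ge1$ be an integer and $\tau=\Delta T/\mu$. At each time $j\tau$, $j\ge1$, the vector $\omega$ is kept and
$$\xi^+=(I-K)\xi.\tag{2}$$
Here $K=K_g$ if $\mu$ divides $j$ (a regular update), and $K=K_l$ otherwise (a small-talk update).

**Assumption 1.** The matrices $K_g,K_l$ are symmetric with eigenvalues in $[0,1)$. The kernel of $K_g$ is spanned by $1_N$. The kernel of $K_l$ contains $1_N$ and has dimension at least two.

This covers the matrices $K_g=\varphi L$ and $K_l=\varphi\,\mathrm{diag}(PL_{11},0)$ of [1] whenever some oscillator is outside the small-talk group. It also allows several groups. For $\mu=1$ one may set $K_l=0$. With $U=1_N^\perp$, define
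$$\gamma_\mu=\min_{y\in U,\ \|y\|=1}y^T\big(K_g+(\mu-1)K_l\big)y,\qquad \gamma_\infty=\min_{y\in U\cap\ker K_l,\ \|y\|=1}y^TK_gy.\tag{3}$$
Then $0<\gamma_1\le\gamma_\mu\le\gamma_\infty<1$, and $\gamma_1=\varphi\lambda_2(L)$ in the setting of [1].

In the *nominal network*, $f_i(\omega)=\kappa(\omega^2-1)$ and $g_i(\omega)=\omega$ for all $i$. Let $x(t)$ be the periodic solution of $\ddot x+\kappa(x^2-1)\dot x+x=0$ with its maximum at $t=0$, and let $H$ be its half-period. It is classical [13], [14] that $x(t+H)=-x(t)$, that $\dot x<0$ on $(0,H)$, that $H$ is continuous in $\kappa$, and that
$$x(0)=2+O(\kappa^{-4/3}),\qquad H=(\tfrac32-\ln2)\kappa+O(\kappa^{-1/3}).\tag{4}$$
Let $\mathcal S$ be the orbit of $X^*(t)=(x1_N,(x+\dot x)1_N)$. The synchronization error $|X|_{\mathcal S}$ is the Euclidean distance of $X=(\omega,\xi)$ from $\mathcal S$.

A *disturbance of size $\delta$* consists of additive terms in the flow and in the updates whose norms, integrated and summed, total at most $\delta$ on every unit time interval. For example, deviations of $f_i,g_i$ from the nominal functions by at most $\epsilon$ on $[-4,4]$ act as a disturbance of size $O(\kappa\epsilon)$ while $|X|_{\mathcal S}\le1$.

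**Def. 1.** The pair $(\Delta T,\mu)$ is *synchronizing*, with gain $B$, if the following holds in the nominal network for all $0<\delta\le1/B$. Whenever the initial error and the size of the disturbance are at most $\delta$, one has $|X(t)|_{\mathcal S}\le B\delta$ for all $t\ge0$, and the error tends to zero if there is no disturbance. The pair is *unstable* if, for some $r>0$, there are undisturbed solutions starting arbitrarily close to $\mathcal S$ that reach error $r$.

**Def. 2 (Problem Definition).** Determine $\Delta T_{\max}(\kappa,\mu)$, the supremum of all $T\le1$ such that $(\Delta T,\mu)$ is synchronizing for every $\Delta T\le T$.

For comparison, the recursion in the proof of [1, Theorem 1] closes only if $e^{a_{uu}\Delta T}\|\Gamma_g\|\le1$, in the notation of that paper. The norm $\|\Gamma_g\|$ does not depend on $\kappa$, while $a_{uu}\ge\kappa+1$ because the orbit passes through $\omega=0$. That argument is therefore confined to $\Delta T=O(1/\kappa)$ for every $\mu$.

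## III. THE LARGEST ADMISSIBLE UPDATE INTERVAL

From now on, $\kappa$ is sufficiently large. Unless stated otherwise, the positive constants $c,C$ and all asymptotic notation depend only on $K_g,K_l$. The symbol $\asymp$ denotes equality up to constant factors.

### A. Transformation to Lag Coordinates

Time is measured along $x(t)$, and the update clock is given an arbitrary offset. Put
$$p=-\dot x,\quad a=\kappa(x^2-1),\quad \alpha=\frac px,\quad b=1+\frac{\dot p}{p},\quad \psi=a-2-\dot a .$$
Then $\dot p=x-ap$. Let $t_1=\kappa^{-1/2}$, and define $t_2,t_3\in(0,H)$ by $x(t_2)=1+\kappa^{-3/5}$ and $x(t_3)=1/2$. Thus $[t_1,t_2]$ covers the slow branch, and $t_3$ lies inside the jump.

**Lemma 1.**

(a) On $[t_1,t_3]$, $p$ is increasing, $b>1$ and $\psi>0$. Moreover, $p(t_1)\asymp1/\kappa$ and $p(t_3)\asymp b(t_3)\asymp\kappa$.

(b) On $[t_1,t_2]$, $\alpha$ is increasing, $c/\kappa\le\alpha\le\frac12\kappa^{-2/5}$ and $b-1\le C\kappa\alpha^2$. Furthermore,
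$$\int_{t_1}^{t_2}\alpha\,dt=\ln2+O(\kappa^{-3/5}),\qquad\int_{t_1}^{t_2}\kappa\alpha^3dt\le\kappa^{-2/5}.$$

(c) One has $t_3-t_2\le C\kappa^{-1/5}$ and $H-t_3\le\kappa^{-1/2}$. The passage from $x=1/2$ to $x=-3/2$ takes time $O(1/\kappa)$, with $p\asymp\kappa$ throughout. Always $|p|\le C\kappa$. On $[0,t_1]$, $p\le C/\kappa$ and $a\ge2\kappa$.

The proof is in the Appendix. Linearizing (1), (2) along $X^*$ gives
$$\dot u=z-u,\qquad \dot z=\psi u+(1-a)z,\qquad z^+=(I-K)z.\tag{5}$$
The components along $1_N$ are not affected by updates, so consider $u,z\in U$. Lemmas 2–5 also hold on any smaller subspace $U$ that is invariant under $K_g,K_l$ and meets $\ker K_l$ nontrivially, with (3) evaluated on that subspace.

Without updates, $(u,z)=(p,p+\dot p)$ is a scalar solution of (5). On $[t_1,t_3]$ and its translates by multiples of $H$, define
$$\theta=u/p,\qquad\eta=z/(pb),\qquad\|(\theta,\eta)\|=\max(\|\theta\|,\|\eta\|).$$
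These are the time lags of the oscillators, read from $\omega$ and from $\xi$. They satisfy the $H$-periodic equations
$$\dot\theta=b(\eta-\theta),\qquad\dot\eta=\frac\psi b(\theta-\eta),\qquad\eta^+=(I-K)\eta.\tag{6}$$

By Lemma 1(a), the flow of (6) acts by $2\times2$ stochastic matrices. This yields a *comparison principle* on $[t_1,t_3]$. The pair $(\|\theta\|,\|\eta\|)$ is bounded componentwise by the scalar solution in which each update multiplies $\eta$ by an upper bound for $\|I-K\|$. In particular, $\|(\theta,\eta)\|$ never increases there, and updates may be omitted from the scalar bound.

Transition maps below run from just before their initial time to just before their final time. Matrices act on both components, and $E(\theta,\eta):=(\theta,\theta)$.

### B. Evolution Along a Slow Branch

Put $h=\kappa^{-1/10}$.

**Lemma 2.** Let $t_1\le s$ and $s+2h\le t\le t_3$. The flow of (6) without updates from $s$ to $t$ maps $(\theta,\theta+d)$ to $(\theta+\nu d,\theta+\nu'd)$, where $\nu,\nu'\in[0,1]$ and
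$$|\nu-\nu'|\le\kappa^{-10},\qquad\nu=\alpha(s)+O\big(\kappa\,\alpha(s+h)^3\big).$$
In particular, $\nu=O(\kappa^{-1/5})$.

*Proof.* Lemma 1(c) gives $s+h\le t_2$. By (5),
$$v:=z+(a-1)u\quad\text{satisfies}\quad\dot v=-u.\tag{7}$$
Let $D=\alpha b(\eta-\theta)$ and $w=v/x$. Since $p(a+b-1)=x$, one has $w=\theta+D$. Hence
$$\dot w=\alpha D,\qquad\dot D=-(1/\alpha-\alpha)D.$$
On $[s,s+h]$, the quantity $D$ shrinks by a factor of at most $\exp(-\kappa^{3/10})$. Because $\dot w=-\alpha^2\dot D/(1-\alpha^2)$, the change of $w$ is at most $2\alpha(s+h)^2\|D(s)\|$. Initially, $w=\theta+\alpha b\,d$ with $\alpha b=\alpha+O(\kappa\alpha^3)$. The claim at time $s+h$ follows, using $\alpha\ge c/\kappa$. Afterwards both components stay on the segment joining their values at $s+h$. ∎

Let $\Pi_0$ be the orthogonal projector onto $\ker K_l$. Two cases are distinguished.

- *Slow small-talk*, $\mu\le\kappa^{1/20}$: set $\Pi=I$, $A=K_g+(\mu-1)K_l$ and $\gamma=\gamma_\mu$.
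- *Fast small-talk*, $\mu>\kappa^{1/20}$: set $\Pi=\Pi_0$, $A=\Pi_0K_g\Pi_0$ and $\gamma=\gamma_\infty$.

In both cases $\gamma$ is the smallest eigenvalue of $A$ on $\Pi U$. Hence $Z=2^{-(A-\gamma I)/\Delta T}\Pi$ is positive semidefinite on $U$ and has norm one.

**Lemma 3.** Let $(\ln\kappa)^{-2}\le\Delta T\le1$, and let $s_0<\dots<s_m$ be the regular update times in $[t_1,t_3]$. The transition map from $s_0$ to $s_m$ satisfies
$$\Phi=2^{-\gamma_\mu/\Delta T}\big(ZE+O(\kappa^{-1/30})\big),\tag{8}$$
uniformly in $\mu$, $\Delta T$ and the clock offset.

The proof is in the Appendix.

### C. Evolution Across a Jump

**Lemma 4.** For arbitrary updates, $V=\kappa\|u\|+\|z\|$ grows by at most a factor $C$ on any subinterval of $[t_3,H+t_1]$. The transition map from $t_3$ to $H+t_1$ has norm at most $C\kappa^2$ in lag coordinates. Without updates, its first component is $\theta+G(\eta-\theta)$, with a scalar $G$ satisfying $|G|\asymp\kappa^2$.

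*Proof.* Updates do not increase $V$, and between updates
$$\dot V\le\big(\max(\kappa+1-a,0)+|\psi|/\kappa\big)V.$$
The first coefficient is $O(\kappa)$ and vanishes for $x\le-3/2$. Its integral is therefore bounded, by Lemma 1(c). The second has bounded integral because $|a|$ and the total variation of $a$ are $O(\kappa)$. This proves the first claim.

Let $\|(\theta,\eta)\|\le1$ at $t_3$. Then $V\le C\kappa^2$ throughout, so $\|u\|\le C\kappa$. On $[H,H+t_1]$ one has $|\psi|\le C\kappa$ and $a-1\ge\kappa$, which gives
$$\|z(H+t_1)\|\le C\kappa^2e^{-\sqrt\kappa}+C\kappa .$$
Since $|p(H+t_1)|\asymp1/\kappa$ and $b>1$, the second claim follows.

Without updates, states $(\theta,\theta)$ are preserved, so it remains to treat the scalar initial state $(0,1)$. Here $v(t_3)=pb\asymp\kappa^2$. By (7) and $|u|\le C\kappa$, also $v(H+t_1)\asymp\kappa^2$. At that time $u=(v-z)/(a-1)\asymp\kappa$, and so $|\theta|\asymp\kappa^2$. ∎

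Let $\Xi$ be the transition map from $s_m$ to the first regular update in $[H+t_1,H+t_3]$. The evolution is an alternating product of maps of the types $\Phi$ and $\Xi$.

**Lemma 5.** Let $(\ln\kappa)^{-2}\le\Delta T\le1$. Then $\|\Xi\|\le C\kappa^2$, and the following holds.

(a) If a regular update occurs at $t_3$, then
$$\Pi E\,\Xi\,E\Pi=-G\,\Pi K_g\Pi E+o(\kappa^2).$$
If $\mu=2$ and a small-talk update occurs at $t_3$, the same holds with $K_l$ in place of $K_g$.

(b) If $\mu=1$ and no update is within $2h$ of $t_3$, then $\Xi=E+O(\kappa^{-1/5})$. The same holds for the map from $s_m$ to $H+t_1$.

*Proof.* The norm bound follows from Lemma 4 and comparison.

(a) The update maps $(y,y)$, with $y=\Pi y$, to a state whose $\Pi$-part is $(y,y-\Pi K_gy)$. No further update affects this part before $H+t_1$: for slow small-talk $\tau\ge3h$, and for fast small-talk $\Pi K_l=0$. Thus $\Pi\theta(H+t_1)=y-G\Pi K_gy$.

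Until the next regular update, the $\Pi$-part undergoes at most $\kappa^{1/20}$ flow intervals, each of length at least $2h$. By Lemma 2, each changes $\Pi\theta$ by $O(\kappa^{2-1/5})\|y\|$. This proves the first statement. For the second, Lemma 2 shows that the state arrives at $t_3$ as $(y,y)+O(\kappa^{-1/5})\|y\|$, and the same argument applies.

(b) By Lemma 2, a unit state at $s_m$ arrives at $t_3$ with both components equal to $\theta+O(\kappa^{-1/5})$. They differ by at most $2\kappa^{-10}$, so by Lemma 4 the jump changes them by $O(\kappa^{-8})$. The remaining flow is stochastic. ∎

### D. The Threshold

The last lemma, proved in the Appendix, returns to the nonlinear network.

**Lemma 6.** Let $q\ge1$ be an integer, and consider the transition map in lag coordinates from $t_1$ to $t_1+qH$, on $U=1_N^\perp$.

(a) If its norm is at most $1/2$ for every clock offset, then $(\Delta T,\mu)$ is synchronizing. For $q=1$, the gain is at most a fixed power of $\kappa$.

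(b) If $qH/\Delta T$ is an integer and its spectral radius exceeds one for some offset, then $(\Delta T,\mu)$ is unstable.

**Theorem 1.** Under Assumption 1 there are $\kappa_0,C_0$, depending only on $K_g,K_l$, such that the following holds for all $\kappa\ge\kappa_0$, $\mu\ge1$ and $\Delta T\le1$.

(a) If $\gamma_\mu/\Delta T\ge2\log_2\kappa+C_0$, then $(\Delta T,\mu)$ is synchronizing. The gain is polynomial in $\kappa$, with a large absolute exponent.

(b) If $\gamma_\mu/\Delta T\le2\log_2\kappa-C_0$ and $H/\Delta T$ is an integer, then $(\Delta T,\mu)$ is unstable.

Consequently, uniformly in $\mu$,
$$\boxed{\ \Delta T_{\max}(\kappa,\mu)=\frac{\gamma_\mu}{2\log_2\kappa+O(1)}\ }\tag{9}$$

*Proof.* (a) Suppose first that $\Delta T\ge(\ln\kappa)^{-2}$. By comparison and Lemmas 3 and 4, the map from $t_1$ to $H+t_1$ has norm at most $C\kappa^22^{-\gamma_\mu/\Delta T}$. This is at most $1/2$ for large $C_0$.

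For smaller $\Delta T$, use the scalar comparison system. Retain only equally spaced regular updates, with spacing between $(\ln\kappa)^{-2}$ and $2(\ln\kappa)^{-2}$, each with factor $1-\gamma_1$. Lemma 3 for this scalar system and Lemma 4 bound the norm by $C\kappa^22^{-\gamma_1(\ln\kappa)^2/2}\le1/2$. In both cases Lemma 6(a) applies.

(b) The hypothesis implies $\Delta T\ge(\ln\kappa)^{-2}$. Choose the offset so that a regular update occurs at $t_3$. The map over one half-period is then conjugate to $\Phi\Xi$. By (8) and Lemma 5(a),
$$\operatorname{tr}(\Phi\Xi)=2^{-\gamma_\mu/\Delta T}\big(-G\operatorname{tr}(ZK_g)+o(\kappa^2)\big).\tag{10}$$
Here $\operatorname{tr}(ZK_g)\ge\gamma_1\operatorname{tr}Z\ge\gamma_1$. The spectral radius is at least $|\operatorname{tr}(\Phi\Xi)|/(2N)\ge c\,2^{C_0}$, which exceeds one for large $C_0$. Lemma 6(b) applies.

Finally, the resonant values of $1/\Delta T$ are spaced by $1/H<1$, which gives (9). ∎

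Formula (9) is the trade-off between the two rates. To leading order, small-talk extends the regular interval by the factor $\gamma_\mu/\gamma_1$. This never exceeds $\gamma_\infty/\gamma_1$, even if $\tau$ is far below the duration of a jump.

Avoiding the resonances requires accurate knowledge of $\kappa$. By (4), $H$ grows by more than one between $\kappa$ and $\kappa+2$. Hence *every* $\Delta T\le1$ satisfying the inequality in (b) is unstable for some damping parameter in $[\kappa,\kappa+2]$. For exactly known $\kappa$, the next result describes the intervals beyond (9).

**Theorem 2.** Let Assumption 1 hold, with $\mu=1$, $\kappa\ge\kappa_0$ and $\Delta T\le1$. Let $q$ be the denominator of $H/\Delta T$ in lowest terms, with $q=\infty$ for an irrational ratio. After enlarging $\kappa_0$ and $C_0$, the pair $(\Delta T,1)$ is

- synchronizing (with no uniform bound claimed for the gain) if $q\gamma_1/\Delta T\ge2\log_2\kappa+C_0$;
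- unstable if $q\gamma_1/\Delta T\le2\log_2\kappa-C_0$.

*Proof.* Intervals $\Delta T<(\ln\kappa)^{-2}$ fall under the first case and are covered by Theorem 1. For the others, say that half-period $j$ is *hit* if an update is within $2h$ of $t_3+jH$. By Lemmas 3–5, its transition map has norm at most $C\kappa^22^{-\gamma_1/\Delta T}$ if it is hit, and at most $(1+C\kappa^{-1/30})2^{-\gamma_1/\Delta T}$ otherwise.

For finite $q$, the times $t_3+jH$, $0\le j<q$, are equally spaced modulo $\Delta T$. So at most $1+4hq/\Delta T$ of these half-periods are hit. The binary logarithm of the norm of the product is at most
$$-(1-C\kappa^{-1/30})\,q\gamma_1/\Delta T+2\log_2\kappa+C.$$
Under the first hypothesis this is at most $-1$. For an irrational ratio, equidistribution gives at most $5hq'/\Delta T$ hits in $q'$ consecutive half-periods, uniformly in the offset, once $q'$ is large. The same estimate then holds with $q'$. Now apply Lemma 6(a).

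Under the second hypothesis, $q=O(\log\kappa)$ and $\Delta T/q>2h$. Place an update at $t_3$. The other $q-1$ half-periods are then not hit. Restrict to an eigenvector of $K_g$ for $\gamma_1$, so that $Z=1$. The product of the $q$ maps $\Phi$ and the $q-1$ maps $\Xi$ without a hit is $2^{-q\gamma_1/\Delta T}(E+o(1))$. Including the remaining map $\Xi$ and taking the trace as in (10) gives spectral radius at least $c\,2^{C_0}>1$. Lemma 6(b) applies. ∎

### E. Strongly Heterogeneous Groups

Now let $f_i(\omega)=\kappa_i(\omega^2-1)$ and $g_i(\omega)=\omega$, with $\kappa_i>0$. Call the network *balanced* if the oscillators are partitioned into at least two groups such that $\ker K_l$ consists of the vectors constant on each group, and the $\kappa_i$ have mean $\kappa$ in every group. Groups of size one are allowed. The set $\mathcal S$ then corresponds to the limit cycle of the averaged dynamics in [1].

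**Theorem 3.** Consider a balanced network under Assumption 1, with $\kappa\ge\kappa_0$ and $\Delta T\le1$. After enlarging $\kappa_0$ and $C_0$, the following holds.

(a) Let $\gamma_\infty/\Delta T\ge2\log_2\kappa+C_0$. For every $r>0$ there is $\delta>0$ such that $\tau\le\delta$ and $|X(0)|_{\mathcal S}\le\delta$ imply $|X(t)|_{\mathcal S}\le r$ for all $t\ge0$.

(b) If $\gamma_\infty/\Delta T\le2\log_2\kappa-C_0$ and $H/\Delta T$ is an integer, the conclusion of (a) is false.

(c) Let $\mu=1$, and let $|\kappa_i-\kappa_j|\ge\sigma\kappa$ for some pair and some $\sigma>0$. If a solution keeps its error at most $r\le r_0$ for all $t\ge0$, then $\Delta T\le C_1r/\kappa^2$. The constants $r_0,C_1>0$ depend only on $N$ and $\sigma$.

*Proof.* In (a) and (b), constants may also depend on $\kappa$ and $\Delta T$. Let $Q=I-\Pi_0$, and let $k$ be the smallest positive eigenvalue of $K_l$.

(a) Consider the time during which $|X|_{\mathcal S}\le1$. If $s$ is the latest regular update time, or zero, then
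$$\|Q\xi(t)\|\le(1-k)^{\lfloor(t-s)/\tau\rfloor}\|Q\xi(s^+)\|+C\tau.\tag{11}$$
Thus $\|Q\xi\|$ has integral $O(\tau)$ on unit intervals, and it is $O(\tau)$ just before each regular update. From $Q\dot\omega=-Q\omega+Q\xi$ one obtains $\|Q\omega(t)\|\le\|Q\omega(0)\|+C\tau$.

The right-hand side of (1) is affine in $\kappa_i$. The vector of group means $\bar X=(\Pi_0\omega,\Pi_0\xi)$ therefore solves the nominal network with $\mu=1$ and regular update matrix
$$K_g'=\Pi_0K_g\Pi_0+\gamma_\infty Q,$$
up to a disturbance of size $C(\tau+\|Q\omega(0)\|)$. This matrix satisfies Assumption 1, and its smallest positive eigenvalue is $\gamma_\infty$. Theorem 1(a) gives $|\bar X|_{\mathcal S}\le C\delta$.

It follows that $|X|_{\mathcal S}\le C\delta$ just before each regular update. Updates do not increase the error, and (11) extends the bound to all times. For small $\delta$, the error therefore never reaches $\min(1,r)$.

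(b) The nominal network with matrix $K_g'$ leaves the states that are constant on groups invariant. Apply the proofs of Theorem 1(b) and Lemma 6(b) within this subspace. For some $r<1/2$, they give solutions in it that start arbitrarily close to $\mathcal S$ and reach error $2r$.

Start the heterogeneous network at such an initial state, and suppose its error stays at most $r$ for all small $\tau$. The disturbance found in (a) is then $O(\tau)$. By Grönwall's inequality, $\bar X$ converges to the escaping solution on bounded time intervals as $\tau\to0$. This contradicts $|\bar X|_{\mathcal S}\le|X|_{\mathcal S}\le r$.

(c) The sum $\sum_l\big(\xi_l-\omega_l+\kappa_l(\omega_l^3/3-\omega_l)\big)$ is bounded along the solution and unchanged by updates. Its derivative is $-\sum_l\omega_l$. Hence the mean of $\omega$ has modulus at most $1/8$ at some time.

Since $|\dot\omega_l|\le C\kappa$, the nearest point of $\mathcal S$ has $|x|\le1/2$ during the following interval of length $c/\kappa$, provided $r_0\le1/8$. On that interval, between updates,
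$$\dot\xi_i-\dot\xi_j=(\kappa_i-\kappa_j)(1-x^2)\dot x+O(\kappa^2r).$$
By Lemma 1(c), its modulus is at least $c\sigma\kappa^2$ for small $r_0$. Some subinterval of length $\frac12\min(\Delta T,c/\kappa)$ contains no update, while $|\xi_i-\xi_j|\le2r$ throughout. Therefore $\sigma\kappa^2\min(\Delta T,1/\kappa)\le Cr$. For small $r_0$, the minimum must be $\Delta T$. ∎

## IV. EXAMPLE

Take the ring of four oscillators from [1], numbered so that oscillators 1 and 2 use small-talk. With ring Laplacian $L$ and standard basis vectors $e_i$,
$$K_g=\tfrac15L,\qquad K_l=\tfrac3{10}(e_1-e_2)(e_1-e_2)^T.$$
Three different effects of small-talk occur on this ring for large $\kappa$.

**No change of the threshold.** The vector $(1,1,-1,-1)^T$ lies in $\ker K_l$ and is an eigenvector of $K_g$ for $\gamma_1=2/5$. Hence, for every $\mu$,
$$\Delta T_{\max}=\frac1{5\log_2\kappa+O(1)}.$$

**Far fewer regular updates.** Scale the damping parameters of [1] to $\frac47\kappa\,(2.5,\,1,\,1.5,\,2)$, and let oscillators 3 and 4 use small-talk as well. Both pairs have mean $\kappa$, and $\gamma_\infty=2/5$. By Theorem 3, $5\log_2\kappa+O(1)$ regular updates per unit time maintain any error bound $r$, given sufficiently fast small-talk and a sufficiently small initial error. Without small-talk, at least $c\kappa^2/r$ are needed for small $r$.

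**Loss of synchronization.** Return to the nominal network with one small-talk pair, and choose
$$H/\Delta T\in\mathbb N+\tfrac12,\qquad0.28\le\Delta T\log_2\kappa\le0.39.$$
Then $(\Delta T,1)$ is synchronizing, but $(\Delta T,2)$ is unstable.

The first claim is Theorem 2 with $q=2$, since $2\gamma_1/\Delta T\ge2.05\log_2\kappa$. For the second, use the invariant subspace $U$ with orthogonal basis $e_1-e_2$, $e_4-e_3$. On it,
$$K_g=\tfrac15\begin{bmatrix}3&-1\\-1&3\end{bmatrix},\qquad K_l=\tfrac15\begin{bmatrix}3&0\\0&0\end{bmatrix}.$$
The smallest eigenvalue of $K_g+K_l$ is $\gamma=(9-\sqrt{13})/10<0.54$. Its unit eigenvector $y$ has a nonzero first entry, and $Z\to yy^T$ as $\kappa\to\infty$.

Place a regular update at $t_3$. A small-talk update then occurs at $t_3+H$. By (8) and Lemma 5(a), the transition map over time $2H$ has trace
$$2^{-2\gamma/\Delta T}G^2\big((y^TK_gy)(y^TK_ly)+o(1)\big)\ge c\,\kappa^{4-1.08/0.28}\to\infty.$$
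Lemma 6(b) gives instability. The regular updates alone hit at most every second jump, and the added small-talk hits the jumps in between.

## V. CONCLUSIONS

For nearly identical stiff Van der Pol oscillators, the regular update rate above which local synchronization always holds is $(2\log_2\kappa+O(1))/\gamma_\mu$. This replaces a requirement of order $\kappa$, and resonances show that the leading constant is optimal. Small-talk changes only that constant. In balanced networks, fast small-talk also removes the dependence of the regular rate on the error bound, at the price of heavy local communication.

The results are local and asymptotic, and $\kappa_0$ and the gain exponent have not been optimized. General Liénard nonlinearities and the size of the region of attraction remain open.

## APPENDIX

### A. Proof of Lemma 1

Let $\beta=b-1=x/p-a$. Then $\beta\to\infty$ as $t\downarrow0$, and
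$$\dot\beta=2\kappa xp-1-a\beta-\beta^2.$$
At a zero of $\beta$ with $x>0$, one has $a=x/p>0$ and $\dot\beta=2x^2/(x^2-1)-1>0$. So there is no first such zero. Hence $\beta>0$, and $p$ and $\alpha$ increase, as long as $x>0$. For $x>1$ this gives $\alpha=1/(a+\beta)<1/a$. Together with (4), it proves the claims on $[0,t_1]$, and $x(t_1)=2+O(\kappa^{-4/3})$.

On $(0,t_2]$ put $y=\beta-9\kappa/a^2$. Since $a$ decreases and $2x^2\le9$, one has $\dot y\le-ay-\beta^2$. Where $y>0$ this implies $\dot y\le-y^2$, so $y(1/\kappa)\le\kappa$. Then $\dot y\le-ay$ gives $y\le\kappa e^{2-2\sqrt\kappa}$ on $[t_1,t_2]$. As $2\kappa^{2/5}\le a\le4\kappa$ there,
$$\beta\le10\kappa/a^2\le a,\qquad\frac1{2a}\le\alpha\le\frac1a.$$
The pointwise claims of (b) and $p(t_1)\asymp1/\kappa$ follow. The integrals follow from $\alpha\,dt=-dx/x$ and $\kappa\alpha^2\le1/(\kappa(x-1)^2)$.

Next, the function
$$Y=p-\tfrac\kappa3(1-x)^2(2+x)$$
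satisfies $\dot Y=x$. Note that $\psi=a-2+2\kappa xp$, which is positive for $x\ge1.01$. At $x=1.01$ one has $\kappa p\ge\kappa/(2a)>4$. Since $p$ increases, $\psi>0$ also for $1\le x\le1.01$. For $\frac12\le x\le1$, put $\ell=\kappa(1-x)$. Since $Y$ increases, $\kappa p\ge4+\frac23\ell^2$, and so
$$\psi\ge2-2\ell+\tfrac23\ell^2>0.$$

From $t_2$ until $x=1-\kappa^{-3/5}$, one has $p\ge c\kappa^{-2/5}$, so this passage takes time $O(\kappa^{-1/5})$. From there until $t_3$, the bound $p\ge\frac23\kappa(1-x)^2$ gives time $O(\kappa^{-2/5})$.

Since $Y(t_2)=o(1)$, one has $|Y|\le3$ on $[t_2,t_2+1]$. Thus $p\le C\kappa$ there, and $p\asymp\kappa$ for $-\frac32\le x\le\frac12$. This gives the passage time $O(1/\kappa)$, and $b(t_3)=\frac34\kappa+O(1)$. For $x\le-\frac32$, one has $\dot p\le-1-\kappa p$ until $p$ vanishes. That happens after a time $O(\kappa^{-1}\ln\kappa)$, and it happens at $t=H$. ∎

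### B. Proof of Lemma 3

For $i<m$, let $\alpha_i=\alpha(s_i)$ and $\bar\alpha_i=\alpha(\min(s_{i+1},t_2))$. Put
$$\epsilon_i=\kappa\bar\alpha_i^3+\bar\alpha_i-\alpha_i,\qquad\bar\epsilon_i=\kappa^{1/10}\epsilon_i,\qquad S_i=\sum_{j<i}\alpha_j .$$
Comparing sums of monotone functions with the integrals in Lemma 1(b) gives
$$S_m=\frac{\ln2}{\Delta T}+O(\kappa^{-2/5}),\qquad\sum_i\bar\epsilon_i\le C\kappa^{-1/10}.\tag{12}$$
Also $\kappa^{-2}+\alpha_i^2\le C\epsilon_i$.

*Step 1: separated updates.* Suppose that $[s_i,s_{i+1})$ contains $J\le\kappa^{1/20}$ updates with matrices $K_1,\dots,K_J$. Let the first be at $s_i$, and let all be separated by at least $2h$ from each other and from $s_{i+1}$. Write $d=\eta-\theta$.

By Lemma 2, one update and the following flow replace $\theta$ by $(I-\nu K_j)\theta+\nu(I-K_j)d$, where $\nu=\alpha_i+O(\epsilon_i)$. The new $d$ has norm at most $2\kappa^{-10}\|(\theta,\eta)\|$. The norm of the state never increases. Multiplying out therefore gives, at $s_{i+1}$,
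$$\begin{aligned}\theta'&=\Big(I-\alpha_i\sum_jK_j\Big)\theta+O(\bar\epsilon_i)\|\theta\|+O(\alpha_i+\epsilon_i)\|d\|,\\ \|d'\|&\le C\epsilon_i(\|\theta\|+\|d\|).\end{aligned}\tag{13}$$

*Step 2: one regular period.* Let $Q=I-\Pi$. Just before $s_i$, define
$$y_i=\Pi\theta,\qquad n_i=\|\Pi(\eta-\theta)\|+\|(Q\theta,Q\eta)\|.$$
Let $k$ be the smallest positive eigenvalue of $K_l$, with $k=1/2$ if $K_l=0$. Put $J_0=\lfloor\kappa^{1/20}\rfloor$ and $M=k(J_0-1)$, so that $M\alpha_i\le1$. The claim is that
$$\begin{aligned}\|y_{i+1}-e^{-\alpha_iA}y_i\|&\le C\alpha_in_i+C\bar\epsilon_i(\|y_i\|+n_i),\\ n_{i+1}&\le(1-M\alpha_i)n_i+C(\alpha_i+\bar\epsilon_i)(\|y_i\|+n_i).\end{aligned}\tag{14}$$
For slow small-talk this follows from (13), since $\tau\ge2h$ and $e^{-\alpha_iA}=I-\alpha_iA+O(\bar\epsilon_i)$.

For fast small-talk, the $\Pi$-part is affected only by the regular update. This acts through the matrix $A$ and adds the term $-\Pi K_gQ\eta=O(n_i)$ to $\Pi\eta$. Equation (13) with $J=1$, and Lemma 2 for the added term, give the first inequality. They also give the required bound on $\Pi(\eta-\theta)$.

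To $Q\eta$, the regular update adds $-QK_g\eta=O(\|y_i\|+n_i)$. By comparison and Lemma 2, this contributes at most $C(\alpha_i+\epsilon_i)(\|y_i\|+n_i)$ at $s_{i+1}$. For the $Q$-part that was already present, use scalar comparison with initial state $(n_i,n_i)$. Retain only the small-talk updates at $s_i+j\lfloor\mu/J_0\rfloor\tau$, $1\le j<J_0$, each with factor $1-k$. All gaps are at least $\Delta T/(2J_0)\ge2h$. Equation (13), with a trivial update at $s_i$, bounds the result by $(1-M\alpha_i+C\bar\epsilon_i)n_i$. This proves (14).

*Step 3: summation.* Put $\hat y_i=e^{\gamma S_i}y_i$, $\hat n_i=e^{\gamma S_i}n_i$ and $R=\max_i(\|\hat y_i\|+\hat n_i)$. One has $e^{\gamma\alpha_i}(1-M\alpha_i)\le1-M\alpha_i/2$ and $\sum\bar\epsilon_i\le C/M$. The second inequality in (14) thus gives
$$\hat n_i\le e^{-MS_i/2}n_0+CR/M.$$
Insert this into the first inequality. Since $A-\gamma I$ is positive semidefinite on $\Pi U$,
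$$\|\hat y_i-e^{-S_i(A-\gamma I)}y_0\|\le CR(1+S_m)/M\le C\kappa^{-1/30}R.$$
Together these bounds show $R\le C(\|y_0\|+n_0)$. As $S_m\ge1/2$, they also give $\hat n_m\le C\kappa^{-1/30}R$. Therefore
$$\Phi=e^{-\gamma S_m}\big(e^{-S_m(A-\gamma I)}\Pi E+O(\kappa^{-1/30})\big).$$

By (12), $S_m$ may be replaced by $\ln2/\Delta T$. Indeed, $S\mapsto e^{-S\lambda}$ is uniformly Lipschitz for $S\ge1/2$ and $\lambda\ge0$.

It remains to replace $\gamma_\infty$ by $\gamma_\mu$ for fast small-talk. Every unit vector $y\in U$ satisfies
$$y^T\big(K_g+(\mu-1)K_l\big)y\ge\gamma_\infty-3\|Qy\|+(\mu-1)k\|Qy\|^2\ge\gamma_\infty-C/\mu.$$
Hence $0\le(\gamma_\infty-\gamma_\mu)/\Delta T\le C\kappa^{-1/30}$, and (8) follows. ∎

### C. Proof of Lemma 6

(a) Let $\Psi(t,s)$ be the transition matrix of (5) on $\mathbb R^{2N}$. On $[t_1,t_3]$ one has $c/\kappa\le p\le pb\le C\kappa^2$. By comparison, $\|\Psi\|\le C\kappa^3$ within that interval. By Lemma 4, $\|\Psi\|\le C\kappa$ within $[t_3,H+t_1]$. Thus $\|\Psi(t,s)\|\le C\kappa^7$ for $0\le t-s\le H$, for arbitrary updates. On $U\times U$, the hypothesis now gives
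$$\|\Psi(t,s)\|\le(C\kappa^7)^{q+2}\,2^{-(t-s)/(qH)}.$$

Along $1_N$, the $2\times2$ matrix $\Psi(s+H,s)$ has eigenvalue $-1$, with eigenvector $\dot X^*(s)$. Its determinant is $\exp(-\int_0^Ha\,dt)\le1/2$. This holds because $a\ge\kappa$ for a time of order $\kappa$, while $a\ge-\kappa$ always and $a<0$ only for time $o(1)$. Its spectral projectors therefore have norm $O(\kappa^7)$. Moreover, $\|\dot X^*\|\ge c/\kappa$, by $x=\dot p+ap$ and Lemma 1(c).

Consequently, there are $B_0\ge\kappa$ and a multiple $T\le B_0$ of $H$ such that, for all offsets and all $t\ge s$, one has $\|\Psi(t,s)\|\le B_0$ and
$$\Psi(s+T,s)y=\lambda\dot X^*(s+T)+y',\qquad|\lambda|\le B_0\|y\|,\quad\|y'\|\le\tfrac14\|y\|.$$
For $q=1$, one can take $T=O(\kappa\ln\kappa)$ and $B_0=\kappa^{22}$.

Consider a nonlinear solution with error $\varrho$ at some time, under a disturbance of size $\delta$. Shift time so that the nearest point of $\mathcal S$ is $X^*(s)$, and put $y=X-X^*$. The second derivatives of the vector field are $O(\kappa^2)$ for $\|y\|\le1$. Variation of constants gives, on $[s,s+T]$,
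$$\|y(t)-\Psi(t,s)y(s)\|\le CB_0\kappa^2\int_s^t\|y\|^2+2B_0^2\delta.$$
If $\varrho+\delta\le B_0^{-10}$, a first-exit argument yields $\|y\|\le3B_0^2(\varrho+\delta)$. The term containing the integral is then at most $(\varrho+\delta)/B_0$.

Compare $X(s+T)$ with $X^*(s+T+\lambda)$, using $\|\ddot X^*\|\le C\kappa^3$. The error at time $s+T$ is at most $\varrho/2+3B_0^2\delta$. Iterating this estimate proves synchronization with gain $B_0^{13}$.

(b) The time-$2qH$ map of the nominal network is a smooth local diffeomorphism that fixes every point of $\mathcal S$. At the point corresponding to the given offset, its derivative has an eigenvalue outside the closed unit disc. By the unstable manifold theorem, which does not require hyperbolicity [15], some other point $X'$ has a backward orbit converging to this fixed point. The point $X'$ is not fixed, so $r=|X'|_{\mathcal S}>0$. Its backward orbit supplies the required initial states. ∎
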